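# Adaptive Control of Euler Lagrange Systems Without Excitation: Semi-Global Finite Gain in Every $L^s$ Norm from a Logarithmic History Stack

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive tracking controller is constructed for fully actuated Euler Lagrange systems with torque disturbances and noisy position measurements. It is linear in the measurements and needs neither velocities nor excitation. Its gain from disturbance and noise to the tracking and torque errors is finite in every $L^s$ norm, $1\le s\le\infty$, and the parametric uncertainty contributes only an integrable transient. The result is semi-global, with an admissible noise amplitude inversely proportional to the feedback gain parameter. The desired trajectory must be known a short time ahead and must satisfy a bandwidth condition. For rigid robots, this condition holds for all bounded splines of fixed degree with separated knots. The controller stores $O(\log t)$ numbers at time $t$, and this order is optimal among continuously differentiable controllers. For a point mass and one fixed spline, any such controller with the gain bound for two different exponents needs order $\log t$ states along a sequence of times. A necessary and sufficient condition is also given for parameter convergence without probing under $L^s$ or vanishing disturbances.

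## I. Introduction

Adaptive controllers achieve exact tracking under ideal conditions. Without persistent excitation (PE), however, small disturbances can cause parameter drift and recurring error bursts [1]–[3]. The gradient estimator has a finite $\ell^2$ gain from noise to prediction error [4], but this gives no bound on the peak error under persistent noise. Fixed dead zones and leakage restore boundedness and give up exact tracking. A leakage confined to the unexcited directions is studied in [5]. Finite gains in all $\ell^s$ norms are obtained for linear plants in [6], but the reference is counted as an input, so these bounds do not vanish with the noise. The controller of [7] stabilizes an unknown linear system without a noise bound, using all past data.

Concurrent and composite learning replace PE by excitation on a finite interval [8]–[11]. For disturbance-free state feedback, convergence of the state without excitation is shown in [12]. Zergeroglu, Tatlicioglu and Obuz [13] proposed to build the history stack from the *desired* trajectory, in the manner of desired compensation adaptation [14]. The stack can then be selected in advance and needs no velocities. The difficulty is that each stored torque retains the tracking error present when it was recorded (Remark 2). Old records must therefore be retired, even when the trajectory supplies nothing equally informative to replace them.

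This work shows how to retire them and how much memory that takes. Three results are proved.

1. Under a bandwidth condition on the trajectory, one linear position feedback controller has, semi-globally, a finite gain in all $L^s$ norms and an integrable adaptation transient (Theorem 1). The constants do not depend on any excitation level.
2. Without probing, the parameters can be identified despite all admissible $L^s$ disturbances, $s<\infty$, exactly when no nonzero parameter direction produces an $L^s$ torque along the desired trajectory (Theorem 2).
3. The logarithmic growth of the stack cannot be avoided by continuously differentiable controllers (Theorem 3). In particular, on a suitable trajectory, no such controller of fixed dimension satisfies both the $L^2$ and the $L^\infty$ bound.

To our knowledge, the simultaneous gain bound and the memory lower bound are new. The determinant-doubling exchange used below comes from the barycentric spanners of Awerbuch and Kleinberg [15]. Representing the present by a bounded combination of past data also underlies [7]. The new ingredient is a cascade of spanners that shrink each time they are used.

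## II. Dynamic Model and Properties

Throughout, $|\cdot|$ is the Euclidean or induced matrix norm, and $\|\cdot\|_s$ is the norm of $L^s[0,\infty)$ or $\ell^s$. Pointwise statements about measurable signals hold up to null sets. The plant is

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F_d\dot q=\tau+d, \tag{1}$$

where $q\in\mathbb R^n$ is the position, $\tau$ is the control torque, and $d$ is a bounded measurable disturbance.

**Property 1.** $M$ is symmetric and continuously differentiable, and $m_1I\le M(q)\le m_2I$ with $m_1>0$.

**Property 2.** $C(q,v)$ is linear in $v$. For some $\zeta$, the maps $M$ and $G$ are $\zeta$-Lipschitz, $|F_d|\le\zeta$, and

$$|C(q,v)|\le\zeta|v|,\qquad |C(q,v)-C(q',v)|\le\zeta|q-q'||v|.$$

**Property 3.** The left side of (1) equals $Y(q,\dot q,\ddot q)\theta$, where $Y$ is known and $\theta\in\mathbb R^p$ is constant and unknown.

The desired trajectory $q_d$ has a Lipschitz first derivative, and $Y_d\triangleq Y(q_d,\dot q_d,\ddot q_d)$.

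**Assumption 1.** The quantities $|\dot q_d|$, $|\ddot q_d|$ and $|Y_d|$ are bounded by some $\zeta_d>0$. There are constants $h,\omega>0$ and times $0=t_0<t_1<\cdots$ with $h\le t_k-t_{k-1}\le2h$ such that, on each $I_k\triangleq[t_{k-1},t_k)$, the matrix $Y_d$ is absolutely continuous and

$$\int_{I_k}|\dot Y_dv|^2dt\le\omega^2\int_{I_k}|Y_dv|^2dt\qquad\forall v\in\mathbb R^p. \tag{2}$$

The restriction of $q_d$ to $I_k$ is known at time $t_{k-1}$.

**Remark 1.** Condition (2) limits bandwidth and requires no excitation. The regressor may lose rank, fade, or vanish for arbitrarily long periods. When $Y$ is analytic, as it is for rigid robots, (2) holds for every bounded $C^1$ spline of fixed degree with knots at least $h$ apart, and for every finite sum of sinusoids (Appendix II). Remark 4 shows that some restriction on bandwidth is necessary.

## III. Output Feedback Control

Let $e\triangleq q_d-q$. Only $e_m=e+\nu$ is measured, where $\nu$ is bounded measurable noise. Let $\theta_0$ be any initial guess, and put $\tilde\theta_0\triangleq\theta-\theta_0$.

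### A. Error System Development & Controller Design

With $^+$ denoting the pseudoinverse, define

$$\mathcal Y_k\triangleq\Big(\int_{I_k}Y_d^TY_d\,dt\Big)^{1/2},\qquad J_k(t)\triangleq Y_d(t)\mathcal Y_k^+\quad(t\in I_k).$$

Then $|\mathcal Y_k|\le\bar\phi\triangleq\sqrt{2h}\,\zeta_d$. Since $\ker\mathcal Y_k\subset\ker Y_d(t)$ on $I_k$,

$$Y_d=J_k\mathcal Y_k\ \text{ on } I_k,\qquad\int_{I_k}J_k^TY_d\,dt=\mathcal Y_k. \tag{3}$$

For a unit vector $v$ we have $\int_{I_k}|J_kv|^2dt\le1$, so (2) gives $\int_{I_k}|\dot J_kv|^2dt\le\omega^2$. Hence, however ill-conditioned $\mathcal Y_k$ is,

$$\sup_{I_k}|J_k|\le h^{-1/2}+\omega\sqrt{2h},\qquad\int_{I_k}|\dot J_k|\,dt\le\omega\sqrt{2hp}. \tag{4}$$

During $I_k$ the controller computes the torque record

$$\mathcal U_k\triangleq\int_{I_k}J_k^T(\tau-Y_d\theta_0)\,dt=\mathcal Y_k\tilde\theta_0+\Omega_k,\qquad\Omega_k\triangleq\int_{I_k}J_k^T(\tau-Y_d\theta)\,dt. \tag{5}$$

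The control law on $I_k$ is

$$\tau=Y_d\theta_0+J_k\hat{\mathcal U}_k+\mu^2(e_m-z),\qquad\dot z=\mu(e_m-z)-e_m. \tag{6}$$

Here $\mu\ge1$ is a constant gain, and $\hat{\mathcal U}_k\in\mathbb R^p$ is a prediction of $\mathcal Y_k\tilde\theta_0$ supplied by the history stack. The filter is a velocity surrogate of the kind used in [13], [16].

For the analysis, define

$$r\triangleq\dot e+e,\qquad e_f\triangleq\mu(e-z),\qquad x\triangleq[e^T\ r^T\ e_f^T]^T,\qquad\tilde u\triangleq J_k(\mathcal Y_k\tilde\theta_0-\hat{\mathcal U}_k).$$

Let $\chi\triangleq M(q)\ddot q_d+C(q,\dot q)\dot q+G(q)+F_d\dot q-Y_d\theta$. Then (1) reads

$$M\ddot e=Y_d\theta-\tau+\chi-d. \tag{7}$$

Substituting (6) and using (3) gives

$$\dot e=-e+r,\qquad M\dot r=-\mu e_f+f_1,\qquad\dot e_f=\mu(r-e_f)+f_2, \tag{8}$$

where $f_1=\tilde u+\chi+M\dot e-d-\mu^2\nu$ and $f_2=-(\mu^2-\mu)\nu$.

**Remark 2.** In [13], stored mismatches analogous to $\Omega_k$ are bounded by the *current* tracking error, although they are constant once recorded. If the tracking errors tend to zero, the gradient law of [13] with a fixed stack converges, in the notation of that paper, to

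$$\theta+\Big(\sum_i\mathcal Y_i^T\mathcal Y_i\Big)^{-1}\sum_i\mathcal Y_i^T\Omega_i.$$

This limit is biased unless the last sum vanishes. We use the architecture of [13], but none of its convergence statements.

### B. History Stack Design

The stack is first described for vectors $\phi_k\in\mathbb R^p$ with $|\phi_k|\le\bar\phi$ and scalar records $U_k$. Let $\sigma\triangleq2^{-1/(4p)}$.

Layer $j\ge1$ holds a matrix $B_j\in\mathbb R^{p\times p}$ and a vector $b_j\in\mathbb R^p$. It opens at the start of step $2^{j-1}$, with $B_j=2^{-j}\bar\phi I$ and $b_j=0$. Step $k\ge1$ has three parts.

1. **Select.** Let $j$ be the largest index of an open layer with $\|B_j^{-1}\phi_k\|_\infty\le2$. If there is none, let $j=0$.
2. **Predict and shrink.** If $j=0$, output $\hat U_k=0$. Otherwise output $\hat U_k=b_j^TB_j^{-1}\phi_k$, and then multiply $B_j$ and $b_j$ by $\sigma$.
3. **Store.** If layer $j+1$ is open, take the first $l$ with $|(B_{j+1}^{-1}\phi_k)_l|>2$. Replace column $l$ of $B_{j+1}$ by $\phi_k$, and entry $l$ of $b_{j+1}$ by $U_k$.

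The index $l$ exists because $j$ is maximal. By Cramer's rule, a replacement multiplies $|\det B_{j+1}|$ by more than $2$, so all the matrices remain invertible.

**Lemma 1.** There are weights $w_{ki}$ and vectors $\rho_k$, depending only on $\phi_1,\dots,\phi_k$, such that

$$\hat U_k=\sum_{i<k}w_{ki}U_i,\qquad\phi_k=\sum_{i<k}w_{ki}\phi_i+\rho_k, \tag{9}$$

$$\sup_k\sum_i|w_{ki}|\le2p,\qquad\sup_i\sum_k|w_{ki}|\le13p,\qquad\sum_k|\rho_k|\le16p^2\bar\phi. \tag{10}$$

*Proof.* Each column of $B_j$, paired with its entry of $b_j$, equals $\sigma^m$ times either a stored pair $(\phi_i,U_i)$ or an initial pair. Here $m$ counts the selections of the layer since that pair entered it.

Expand $\phi_k$ in the columns of the selected layer. Let $w_{ki}$ be the resulting coefficient of $\phi_i$, and let $\rho_k$ be the contribution of the initial columns. If $j=0$, put $w_{ki}=0$ and $\rho_k=\phi_k$. This gives (9) and the first bound in (10).

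A pair is stored at most once, and its successive coefficients are bounded in modulus by $2,2\sigma,2\sigma^2,\dots$. Concavity of $y\mapsto1-2^{-y}$ gives $1-\sigma\ge(1-2^{-1/4})/p$. These bounds therefore sum to at most $13p$, which proves the second inequality. For the same reason, the initial columns contribute at most

$$\sum_{j\ge1}p\cdot13p\cdot2^{-j}\bar\phi=13p^2\bar\phi$$

to $\sum_k|\rho_k|$.

It remains to count the steps with $j=0$. Fix a horizon $K$, and let $n_j$ be the number of steps $k\le K$ that select $j$. An open layer $j$ has received at least $n_{j-1}-(2^{j-1}-1)$ replacements. It has been shrunk $n_j$ times, and each shrinking multiplies its determinant by $2^{-1/4}$. Its determinant starts at $2^{-jp}\bar\phi^p$ and, by Hadamard's inequality, never exceeds $\bar\phi^p$ in modulus. Therefore

$$n_{j-1}\le2^{j-1}-1+jp+\tfrac14n_j.$$

This also holds for an unopened layer, because then $K<2^{j-1}$. Since $n_j=0$ for large $j$, iteration gives

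$$n_0\le\sum_{j\ge1}4^{1-j}(2^{j-1}-1+jp)=\tfrac23+\tfrac{16}9p\le3p,$$

independently of $K$. These steps add at most $3p\bar\phi$ to $\sum_k|\rho_k|$. ∎

The controller runs $p$ copies of this stack. Copy $l$ takes the transposed $l$-th row of $\mathcal Y_k$ as $\phi_k$ and the $l$-th entry of $\mathcal U_k$ as $U_k$. It outputs the $l$-th entry of $\hat{\mathcal U}_k$. Selection and prediction occur at $t_{k-1}$, and storage occurs at $t_k$.

Every decision depends on $q_d$ alone. Apart from the feedforward term $Y_d\theta_0$, the controller is thus a linear system with bounded coefficients and resets at prescribed times. Its measurement-dependent state at time $t$ has dimension at most

$$n+2p+p^2\big(1+\log_2(1+t/h)\big). \tag{11}$$

Computing the coefficients on line takes a further $p^2$ stored numbers per layer and copy.

### C. Stability Analysis

Define

$$\Xi\triangleq\mu|x|+|\tau-Y_d\theta|,\qquad\Xi_0\triangleq\mu|x(0)|+|\tilde\theta_0|,\qquad\delta\triangleq|d|+\mu^2|\nu|.$$

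**Theorem 1.** Let Properties 1–3 and Assumption 1 hold, and let $R>0$. There are $\mu_0$ and $\gamma$, depending only on $R,p,m_1,m_2,\zeta,\zeta_d,h,\omega$, with the following property. If $\mu\ge\mu_0$ and

$$|x(0)|\le R,\qquad|\tilde\theta_0|\le R,\qquad\|d\|_\infty\le R,\qquad\|\nu\|_\infty\le R/\mu, \tag{12}$$

then the closed loop solution exists for all time, and $x$, $\tau$ and the controller states are uniformly bounded entrywise. Moreover,

$$\|\Xi\|_s\le\gamma(\Xi_0+\|\delta\|_s)\qquad\text{for every }s\in[1,\infty], \tag{13}$$

$$\limsup_{t\to\infty}\Xi(t)\le\gamma\limsup_{t\to\infty}\delta(t), \tag{14}$$

$$\Xi(t)\le\beta(t)\,\Xi_0+\gamma\|\delta\|_\infty. \tag{15}$$

The function $\beta\ge0$ tends to zero, satisfies $\|\beta\|_1,\|\beta\|_\infty\le\gamma$, and does not depend on $x(0)$, $d$ or $\nu$.

*Proof.* Lemma 3 in Appendix I provides $c_0\ge1$ and $\alpha_0>0$, depending only on $m_1,m_2$. Put

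$$g(t)\triangleq c_0\big(\exp(-\alpha_0\mu t)+\mu^{-1}\exp(-t)\big),\qquad c_1\triangleq\mu\|g\|_1=c_0(1+1/\alpha_0),$$

and let $\bar R\triangleq(c_0+2c_1)R+1$. Below, $c$ denotes constants that depend only on the quantities listed in the theorem. In particular, they do not depend on $\mu$ or $s$.

Suppose that $\mu$ is large and $|x|\le\bar R$ on $[0,T]$. Lemma 3 gives

$$|x(t)|\le c_0\exp(-t)|x(0)|+\big(g*(|\tilde u|+c|x|+\delta)\big)(t)\qquad(t\le T), \tag{16}$$

$$|\Omega_k|\le c(X_k+D_k)\qquad(t_k\le T), \tag{17}$$

where $X_k\triangleq\sup_{I_k}|x|$ and $D_k\triangleq\int_{I_k}|d|\,dt$.

By (5) and (9), each entry of $\mathcal Y_k\tilde\theta_0-\hat{\mathcal U}_k$ has the form $\rho_k^T\tilde\theta_0-\sum_{i<k}w_{ki}(\Omega_i)_l$. Let $W_{ki}$ and $\varrho_k$ be the sums of $|w_{ki}|$ and $|\rho_k|$ over the $p$ copies, and let $Z_k\triangleq\sup_{I_k}|\tilde u|$. For $t_{k-1}\le T$, (4) and (17) yield

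$$Z_k\le c\Big(|\tilde\theta_0|\varrho_k+\sum_{i<k}W_{ki}(X_i+D_i)\Big). \tag{18}$$

*Boundedness.* By (10), (12) and (18), $|\tilde u|\le c$ on $[0,T]$. Since $\|\delta\|_\infty\le2\mu R$, inequality (16) gives

$$|x(t)|\le(c_0+2c_1)R+c/\mu<\bar R$$

for large $\mu$. Hence $|x|$ never reaches $\bar R$. The solution therefore exists for all time, and (16)–(18) hold throughout. Boundedness of the torque, the filter and the records follows from (5), (6) and (17).

*Small gain argument.* For a nonnegative lower triangular infinite matrix $A$, let $[A]$ be the supremum of all its row and column sums. This quantity is subadditive and submultiplicative. The Schur test gives $\|Ay\|_s\le[A]\|y\|_s$. If $[A]<\infty$, each column tends to zero, so also

$$\limsup_k(Ay)_k\le[A]\limsup_ky_k$$

for bounded $y\ge0$. Lemma 1 shows that $[W]\le c$ and $\|\varrho\|_1\le c$.

Let $\mathcal E$ be the lower triangular matrix with $\mathcal E_{ki}=\exp(-h(k-i))$. Let $\iota=(1,0,0,\dots)$ and $\Delta_k\triangleq\int_{I_k}\delta\,dt\ge D_k$. When $\alpha_0\mu\ge1$, we have $g(t)\le2c_0\exp(-t)$ and $\int_t^\infty g\le(c_1/\mu)\exp(-t)$. Splitting the convolution in (16) over the intervals $I_i$ gives, entrywise,

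$$X\le c|x(0)|\,\mathcal E\iota+\frac c\mu\,\mathcal E(X+Z)+c\,\mathcal E\Delta.$$

Put $S\triangleq X+Z$ and $A\triangleq(I+W)\mathcal E$, so that $[A]\le c$. Combining the last inequality with (18) gives

$$S\le c\big(|x(0)|+|\tilde\theta_0|\big)(A\iota+\varrho)+cA\Delta+\frac c\mu AS.$$

Choose $\mu_0$ so that $c[A]/\mu_0\le1/2$. Since $S$ is bounded, iterating this inequality and summing the Neumann series yields

$$S\le\Xi_0\,\eta+H\Delta,\qquad\|\eta\|_1\le c,\qquad[H]\le c. \tag{19}$$

The nonnegative sequence $\eta$ and matrix $H$ do not depend on $x(0)$, $d$ or $\nu$.

*Return to continuous time.* For a sequence $y$, let $\bar y$ be the step function equal to $y_k$ on $I_k$. Since $\tau-Y_d\theta=-\tilde u+\mu e_f+\mu^2\nu$, inequality (16) gives

$$\Xi\le2c_0\mu\exp(-t)|x(0)|+\bar S+\delta+c\,(\mu g)*(\bar S+\delta).$$

Substituting (19), we obtain $\Xi\le\beta\,\Xi_0+\mathcal H\delta$, where

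$$\beta=2c_0\exp(-t)+\bar\eta+c\,(\mu g)*\bar\eta.$$

This function tends to zero, and its $L^1$ and $L^\infty$ norms are at most $c$.

The operator $\mathcal H$ is a finite sum of compositions of the identity, $\delta\mapsto\Delta$, the matrix $H$, the map $y\mapsto\bar y$, and convolution with $c\mu g$. Each has gain at most $c$ for every $\|\cdot\|_s$, and also for the $\limsup$ of bounded signals. This proves (13)–(15). ∎

**Remark 3.** If $d=\nu=0$, the position, velocity and torque errors are integrable and tend to zero. Under persistent disturbances, (15) excludes recurring bursts above the noise level. Indeed, the set of times with $\Xi>\gamma\|\delta\|_\infty+\varepsilon$ is bounded and has measure at most $\gamma\Xi_0/\varepsilon$. The gain from $d$ to $x$ is at most $\gamma/\mu$ in every $L^s$ norm. No exponential rate is claimed.

## IV. Parameter Convergence Extension

For $s<\infty$, let $\mathcal D_s$ be the class of bounded signals in $L^s$. Let $\mathcal D_\infty$ be the class of bounded signals that tend to zero. Consider the condition

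$$Y_d(\cdot)v\notin\mathcal D_s\qquad\text{for every }v\ne0. \tag{20}$$

For $s=2$, this is the familiar condition $\lambda_{\min}\{\int_0^tY_d^TY_d\}\to\infty$. For $s=1$ it is weaker, and it permits regressors that decay like $1/t$.

**Theorem 2.** Fix $s\in[1,\infty]$, and assume the hypotheses of Theorem 1.

(a) If (20) holds, there is a linear estimator with $2p$ additional states, designed from the whole desired trajectory, such that $\hat\theta(t)\to\theta$ whenever $d,\nu\in\mathcal D_s$.

(b) Suppose that (20) fails and that all parameters near $\theta_0$ give admissible plants. Consider any causal controller that does not probe, meaning that $q\equiv q_d$ when $\theta=\theta_0$, $e(0)=\dot e(0)=0$ and $d=\nu=0$. Then no estimator driven by $(q,\tau)$ converges to $\theta$ for all small $\tilde\theta_0$ and all small $d\in\mathcal D_s$.

*Proof.* (a) By (3) and (4), $\sup_{I_k}|Y_dv|\le c|\mathcal Y_kv|$. If $s<\infty$, condition (20) therefore makes every tail of $(\mathcal Y_kv)_k$ have infinite $\ell^s$ norm for $v\neq0$. If $s=\infty$, it makes $v\mapsto\limsup_k|\mathcal Y_kv|$ a norm.

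In both cases, compactness of the unit sphere gives $\lambda>0$ and a partition of the indices into consecutive finite batches $\mathcal K_1,\mathcal K_2,\dots$ with

$$\|(\mathcal Y_kv)_{k\in\mathcal K_l}\|_s\ge\lambda|v|\qquad\forall v,\ l.$$

Apply the Hahn–Banach theorem to each coordinate of the inverse map. This gives matrices $L_k$ such that

$$\sum_{k\in\mathcal K_l}L_k\mathcal Y_k=I,\qquad\Big|\sum_{k\in\mathcal K_l}L_ky_k\Big|\le\frac{\sqrt p}\lambda\|(y_k)_{k\in\mathcal K_l}\|_s.$$

Accumulate $\theta_0+\sum_{k\in\mathcal K_l}L_k\mathcal U_k$ during batch $l$, and hold it as $\hat\theta$ during the next batch. By (5), its error is $\sum_{k\in\mathcal K_l}L_k\Omega_k$. By (17) and (19), $\Omega\in\ell^s$ if $s<\infty$, and $\Omega_k\to0$ if $s=\infty$. The error therefore tends to zero.

(b) Take $v\ne0$ with $Y_dv\in\mathcal D_s$. The two cases $(\theta,d)=(\theta_0,0)$ and $(\theta,d)=(\theta_0+\varepsilon v,\varepsilon Y_dv)$ both produce $q=q_d$ and $\tau=Y_d\theta_0$. The estimate is the same in both, so it cannot converge to both parameters. ∎

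## V. Necessity of a Growing Stack

Consider the point mass $\theta\ddot q=\tau$, with $q(0)=\dot q(0)=0$ and $\theta_0=1$. A *differentiable controller* has the form

$$\dot\xi=f(t,\xi,e_m),\qquad\tau=u(t,\xi,e_m),$$

with fixed $\xi(0)$. At prescribed times, finitely many in each bounded interval, $\xi$ may be reset by a $C^1$ map, which may change its dimension $N(t)$. The functions $f$ and $u$ are $C^1$ in $(\xi,e_m)$. They and these derivatives are measurable in $t$ and locally bounded. All these objects may depend on the entire desired trajectory.

By Theorem 1, the controller of Section III with $z(0)=0$ satisfies, for some $\gamma$ and every $s$,

$$\|\tau-\theta\ddot q_d\|_s\le\gamma\big(|\theta-1|+\|\nu\|_s\big)\quad\text{for all sufficiently small }|\theta-1|\text{ and }\|\nu\|_\infty. \tag{21}$$

It is a differentiable controller, and $N(t)=O(\log t)$ by (11).

**Theorem 3.** There is a bounded $C^3$ spline $q_d$ satisfying Assumption 1 with the following property. Every differentiable controller that satisfies (21) for two exponents $1\le s_1<s_2\le\infty$, with any finite $\gamma$, has

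$$\limsup_{t\to\infty}\frac{N(t)}{\log t}>0.$$

The proof rests on a statement about sequences. For a matrix $\mathcal W=(w_{ki})_{k,i\ge0}$ and an integer $t$, write $\mathcal W^{(t)}\triangleq(w_{ki})_{i<t\le k}$.

**Lemma 2.** There is a sequence $a=(a_k)_{k\ge0}$ in $[0,1]$ with the following property. Let $1\le s_1<s_2\le\infty$. Let $\mathcal W$ be strictly lower triangular and bounded on $\ell^{s_1}$ and $\ell^{s_2}$, with $a-\mathcal Wa\in\ell^{s_1}$. Then

$$\limsup_{t\to\infty}\frac{\operatorname{rank}\mathcal W^{(t)}}{\log t}>0.$$

*Proof.* The sequence interleaves many scales, with larger entries occurring more rarely. One norm prevents a scale from being predicted from the rarer ones, and the other prevents prediction from the smaller ones.

*Construction.* List the pairs $(K,\alpha)$, with $K\ge2$ an integer and $\alpha\in(0,1)$ rational, so that each occurs infinitely often. Put $a_0=0$, and append one stage for each listed pair. A stage that starts at index $m$ occupies $[m,m+2L)$, where $L=K^{2m}$. For $j=1,\dots,m$, define

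$$P_j=\{k\in[m,m+2L):k\equiv K^{j-1}\ (\mathrm{mod}\ K^j)\},\qquad A_j=K^{-\alpha(m-j)}.$$

The sets $P_j$ are disjoint, and $P_j$ has $2L/K^j$ elements. Put $a_k=A_j$ on $P_j$, and $a_k=0$ on the rest of the stage.

*Choice of a stage.* Let $\Gamma$ bound both operator norms of $\mathcal W$. Choose a rational $\alpha\in(1/s_2,1/s_1)$, and put

$$\kappa=\min\{1/s_1-\alpha,\ \alpha-1/s_2\}.$$

Choose $K$ with $10\Gamma/(K^\kappa-1)\le1/4$, and take a stage with this pair and large $m$. Let $a^j$ be the restriction of $a$ to $P_j$, and let $a^0$ be its restriction to $[0,m)$.

Draw $t$ uniformly from the integers in $[m,m+L)$. Let $k_j$ be the first element of $P_j$ with $k_j\ge t$. Then $k_j<t+K^j$, and $k_j$ takes each value with probability at most $K^j/L$. Hence, for every sequence $y$ and every $s$,

$$\mathbb E|y_{k_j}|\le(K^j/L)^{1/s}\|y\|_s. \tag{22}$$

Define the $m\times m$ matrix

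$$F_{ji}=A_j^{-1}\big(\mathcal W(a^i\mathbf 1_{[0,t)})\big)_{k_j}.$$

It factors through $\mathcal W^{(t)}$, so $\operatorname{rank}F\le\operatorname{rank}\mathcal W^{(t)}$.

*Off-diagonal entries.* Use $s=s_1$ if $i>j$ and $s=s_2$ if $i<j$. In both cases,

$$(A_i/A_j)K^{(j-i)/s}=K^{(i-j)(\alpha-1/s)}\le K^{-\kappa|i-j|}.$$

Since $\|a^i\|_s=A_i(2L/K^i)^{1/s}$, inequality (22) gives

$$A_j^{-1}\,\mathbb E|(\mathcal Wa^i)_{k_j}|\le2\Gamma K^{-\kappa|i-j|}. \tag{23}$$

The difference between $(\mathcal Wa^i)_{k_j}$ and $A_jF_{ji}$ is at most $\Gamma\|a^i\mathbf 1_{[t,t+K^j)}\|_s$ in modulus. The interval $[t,t+K^j)$ contains $K^{j-i}$ elements of $P_i$ on average. By Jensen's inequality, the expected modulus of this difference is at most $\Gamma A_iK^{(j-i)/s}$. Thus

$$\mathbb E|F_{ji}|\le3\Gamma K^{-\kappa|i-j|}.$$

*Diagonal entries.* No element of $P_j$ lies in $[t,k_j)$, so $A_jF_{jj}=(\mathcal Wa^j)_{k_j}$. With $y=a-\mathcal Wa+\mathcal Wa^0$, we have

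$$A_j=a_{k_j}=y_{k_j}+\sum_{i=1}^m(\mathcal Wa^i)_{k_j}.$$

Also, $A_j^{-1}(K^j/L)^{1/s_1}\le K^{-m/s_1}$ and $\|a^0\|_{s_1}\le m$. From (22) and (23),

$$\mathbb E|F_{jj}-1|\le2\Gamma\sum_{i\ne j}K^{-\kappa|i-j|}+K^{-m/s_1}\big(\|a-\mathcal Wa\|_{s_1}+\Gamma m\big).$$

The last term is at most $1/4$ for large $m$.

*Rank.* By the choice of $K$, each row of $I-F$ has expected absolute sum at most $1/2$. Some $t$ therefore satisfies $\sum_{i,j}|(I-F)_{ji}|\le m/2$. Let $\Pi$ be the orthogonal projector onto $\ker F$. Its entries have modulus at most one, so

$$\dim\ker F=\operatorname{tr}\big((I-F)\Pi\big)\le m/2.$$

Since $m\le t\le K^{3m}$, we obtain $\operatorname{rank}\mathcal W^{(t)}\ge m/2\ge\log t/(6\log K)$ for arbitrarily large $t$. ∎

*Proof of Theorem 3.* Let $\psi(t)=t^4(1-t)^4$ on $[0,1]$, and let $\psi=0$ elsewhere. For a sequence $y$, put $\Psi y=\sum_ky_k\psi(\cdot-k)$. Take $q_d=\Psi a$, with $a$ from Lemma 2. Since $Y_d=\ddot q_d$, Assumption 1 holds with $t_k=k$ and $\omega=\|\psi^{(3)}\|_2/\|\ddot\psi\|_2$.

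For $\theta=1$ and $\nu=0$, inequality (21) forces $\tau=\ddot q_d$ and $q=q_d$. Now take the parameter $1+\varepsilon\vartheta$ and the noise $\varepsilon\nu$, with $\nu$ bounded. On bounded time intervals the solution is differentiable in $\varepsilon$. Denoting derivatives at $\varepsilon=0$ by primes, we have $\ddot q'=\tau'-\vartheta\ddot q_d$, and hence

$$e_m'(t)=\nu(t)+\vartheta q_d(t)-\int_0^t(t-v)\tau'(v)\,dv.$$

Thus $\tau'=Q(\nu+\vartheta q_d)$, where $Q$ is the linearized controller in negative feedback with a double integrator. This causal linear system has $N(t)+2$ states. Divide (21) by $|\varepsilon|$ and let $\varepsilon\to0$, using Fatou's lemma when $s<\infty$. For $s\in\{s_1,s_2\}$, this gives

$$\|Q\nu\|_s\le\gamma\|\nu\|_s,\qquad\|Qq_d-\ddot q_d\|_s\le\gamma. \tag{24}$$

For $0<b<1/2$, define a lower triangular matrix by

$$(\mathcal W_0y)_k=\frac1{\dot\psi(b)}\int_k^{k+b}(Q\Psi y)(t)\,dt.$$

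By (24) and Hölder's inequality, $\mathcal W_0$ is bounded on $\ell^{s_1}$ and $\ell^{s_2}$. Since $\int_k^{k+b}\ddot q_d\,dt=a_k\dot\psi(b)$, we also have $a-\mathcal W_0a\in\ell^{s_1}$.

By causality, the $k$-th diagonal entry is unchanged if the input $\psi(\cdot-k)$ is truncated at time $k+b$. Its modulus is therefore at most $\gamma b\psi(b)/\dot\psi(b)$. Fix $b$ small enough that this is at most $1/2$.

Let $\Lambda$ be the diagonal of $\mathcal W_0$, and put $\mathcal W=(I-\Lambda)^{-1}(\mathcal W_0-\Lambda)$. Then $I-\mathcal W=(I-\Lambda)^{-1}(I-\mathcal W_0)$, so $\mathcal W$ satisfies the hypotheses of Lemma 2. Inputs applied before time $t$ affect later outputs of $Q$ only through its state at time $t$. Hence $\operatorname{rank}\mathcal W^{(t)}\le N(t)+2$, and Lemma 2 completes the proof. ∎

**Remark 4.** No causal controller, whatever its memory, can dispense with a restriction on bandwidth. Let $q_d$ be bounded with $q_d(0)=\dot q_d(0)=0$, and suppose that (21) holds for some $s<\infty$. For $\theta$ near $1$, apply the noise $\nu=(\theta^{-1}-1)q_d\mathbf 1_{[0,T]}$. The controller then sees $e_m=0$ and applies $\tau=\ddot q_d$ on $[0,T]$. Dividing (21) by $|\theta-1|$ and letting $\theta\to1$ gives

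$$\|\ddot q_d\|_{L^s(0,T)}\le\gamma\big(1+\|q_d\|_{L^s(0,T)}\big)\qquad\forall T.$$

This fails for a trajectory that smoothly joins sufficiently long stretches of $\exp(-j)\sin(jt)$, $j=1,2,\dots$, even though all its derivatives can be kept bounded.

## VI. Conclusions

A history stack selected from the desired trajectory gives exact asymptotic tracking in the ideal case and finite noise and disturbance gains in every $L^s$ norm. This holds semi-globally, with position feedback and without excitation, for trajectories of limited bandwidth. The design bounds both the total weight used in each prediction and the total use of each record. It needs logarithmic memory, and no differentiable controller attains even two of the gain bounds with memory of smaller order in the worst case. A global version of the design and a memory bound for nonsmooth controllers remain open here.

## Appendix I. Proof of Bounds

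**Lemma 3.** There are $c_0\ge1$ and $\alpha_0>0$, depending only on $m_1,m_2$, with the following property. For each $\bar R$ there are $c$ and $\mu_1$, depending only on $\bar R$, $p$ and the constants of Section II, such that (16) and (17) hold whenever $\mu\ge\mu_1$ and $|x|\le\bar R$ on $[0,T]$.

*Proof.* On $[0,T]$ we have $|\dot e|\le2|x|$ and $|\dot q|\le\zeta_d+2\bar R$. Write

$$C(q,\dot q)\dot q-C(q_d,\dot q_d)\dot q_d=-C(q,\dot q)\dot e-C(q,\dot e)\dot q_d+\big(C(q,\dot q_d)-C(q_d,\dot q_d)\big)\dot q_d.$$

Property 2 then gives $|\chi|\le c|x|$ and $|\dot M|\le c$. Consequently,

$$|f_1|+|f_2|\le|\tilde u|+c|x|+2\delta. \tag{25}$$

Let $\epsilon=1/(2+m_2)$, $E=r^TMr+|e_f|^2$, and $V=\frac12E-\epsilon e_f^TMr$. Since $|e_f^TMr|\le\frac12\sqrt{m_2}\,E$, we have $E/4\le V\le E$. Along (8),

$$\begin{aligned}\dot V={}&-\mu\big[(1-\epsilon)|e_f|^2+\epsilon r^TMr-\epsilon e_f^TMr\big]+\big(\tfrac12r-\epsilon e_f\big)^T\dot Mr\\&+(r-\epsilon e_f)^Tf_1+(e_f-\epsilon Mr)^Tf_2.\end{aligned}$$

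The inequality $e_f^TMr\le\frac12r^TMr+\frac{m_2}2|e_f|^2$ shows that the bracket is at least $\epsilon E/2$. For large $\mu$, the $\dot M$ term is at most $\epsilon\mu E/4$. With $\alpha_0=\epsilon/8$, it follows that

$$\dot V\le-2\alpha_0\mu V+c'\sqrt V\,(|f_1|+|f_2|),$$

where $c'$ depends only on $m_1,m_2$. The comparison lemma gives, with $c''$ of the same kind,

$$|(r,e_f)(t)|\le c''\exp(-\alpha_0\mu t)|x(0)|+c''\int_0^t\exp(-\alpha_0\mu(t-v))\,(|f_1|+|f_2|)(v)\,dv.$$

For $\alpha_0\mu\ge2$, the convolution of $\exp(-t)$ with $\exp(-\alpha_0\mu t)$ is at most $2\exp(-t)/(\alpha_0\mu)$. Solving $\dot e=-e+r$ and using (25) proves (16).

Finally, (5), (7) and integration by parts give

$$\Omega_k=\int_{I_k}\Big(J_k^T(\chi-d)+(\dot J_k^TM+J_k^T\dot M)\dot e\Big)dt-\Big[J_k^TM\dot e\Big]_{t_{k-1}}^{t_k^-}.$$

Together with (4), this proves (17). ∎

## Appendix II. Admissible Trajectories

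**Lemma 4.** Let $Y$ and $\pi:\mathbb R\times\mathbb R^m\to\mathbb R^n$ be real analytic. Suppose that

$$q_d(t)=\pi\big((t-t_{k-1})/h_k,\ \lambda_k\big)\quad\text{on }I_k,$$

where $h_k=t_k-t_{k-1}\in[h,2h]$ and the sequence $\lambda_k$ is bounded. Then $\dot q_d$, $\ddot q_d$ and $Y_d$ are bounded, and (2) holds for some $\omega$.

*Proof.* Boundedness follows from compactness. Let $\xi=(\lambda,h',v)$ range over a compact box that covers all $\lambda_k$, with $h'\in[h,2h]$ and $v\in[-1,1]^p$. Put

$$f(u,\xi)=Y\big(\pi,\ \partial_u\pi/h',\ \partial_u^2\pi/h'^2\big)v,\qquad A(\xi)=\int_0^1|f|^2du,\qquad B(\xi)=\int_0^1|\partial_uf|^2du.$$

The functions $A$ and $B$ are analytic near the box. It suffices to show that $B\le cA$ on it for some $c$.

Otherwise, the semianalytic set $\{(\xi,\varepsilon):\xi\text{ in the box},\ A(\xi)<\varepsilon B(\xi)\}$ has a point $(\xi_0,0)$ in its closure. The curve selection lemma [17] states that any point in the closure of a semianalytic set is the value at $y=0$ of an analytic arc lying in the set for small $y>0$. Let $(\xi(y),\varepsilon(y))$ be such an arc.

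Since $B>0$ along the arc, $f(u,\xi(y))$ is not identically zero. It therefore equals $y^lf_0(u,y)$ for some $l\ge0$, with $f_0$ analytic and $f_0(\cdot,0)\not\equiv0$. Thus $B/A$ stays bounded as $y\to0$. This contradicts $A<\varepsilon(y)B$ and $\varepsilon(y)\to0$. ∎

For a bounded spline of fixed degree with knots at least $h$ apart, subdivide long pieces into intervals with lengths in $[h,2h]$, and take the polynomial coefficients as $\lambda_k$. For a sum of sinusoids, take the amplitudes, the rescaled frequencies, and the phases modulo $2\pi$.
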